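# Online Ranking Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference lists grow as users meet new items, and a private copy that is redrawn after every arrival leaks more with each draw. This paper asks whether a synthetic ranking can be extended instead. Each new item must be inserted into the published list, earlier items are never reordered, and the entire history must satisfy the $\epsilon$-ranking differential privacy of Xu et al. (2023). We prove that this can be done forever, for every order of arrival. For $\epsilon\ge1$, the smallest expected fraction of discordant pairs that can be guaranteed at all times is $\Theta(1/\epsilon)$. Thus the accuracy of the Mallows mechanism, which needs the complete ranking, is attainable online up to a constant factor. It cannot be improved online, although an offline release can have error exponentially small in $\epsilon$. For $\epsilon\le1$, we obtain Kendall correlation at least $c\epsilon^2$ at all times.

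## 1 Introduction

A viewer who ranks films, or a reader who ranks articles, does not meet all the items at once. Each new item takes a place among the old ones, and a service that holds a copy of the list wants that copy kept up to date. Since the list reveals the tastes of its owner, the copy should be private.

Xu et al. (2023) introduced $\epsilon$-ranking differential privacy ($\epsilon$-ranking DP), which hides the position of any one item. They achieve it by sampling from the Mallows model (Mallows, 1957) with a multistage algorithm that inserts the items one at a time. However, the items are inserted in the order of their true ranks, so the complete ranking must be known beforehand. Running the algorithm again after each arrival is not a remedy, because their inference attack recovers a ranking from repeated releases.

Earlier work relevant to this problem is of two kinds. The first concerns a fixed set of items. It includes private rank aggregation (Alabi et al., 2022; Hillebrand et al., 2025) and the release of a set of top items under the same notion of neighbors (Chen et al., 2026). The second concerns streams. Continual release of counts is possible, but its error grows with the horizon (Dwork et al., 2010). Everlasting prediction (Naor et al., 2023; Stemmer, 2024) answers an endless stream of threshold queries, with accuracy for queries from a fixed distribution and without hiding a query from its own answer. Private order-preserving encodings (Roy Chowdhury et al., 2022) use a numerical domain fixed in advance. A growing ranking offers neither a fixed distribution nor a numerical domain, and on an infinite ordered domain even one threshold cannot be learned privately (Alon et al., 2019).

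In this paper we ask how accurate a private synthetic ranking can be when items are inserted irrevocably in their order of arrival. We know of no earlier treatment of this question. There are reasons to expect that a fixed budget must eventually fail. Locating the $n$th item takes about $\log n$ comparisons, and all later items may crowd into any one gap of the list. Moreover, an item placed relative to misplaced items inherits their errors.

Our contributions are as follows. First, we prove that a single $\epsilon$-ranking DP mechanism has expected Kendall error $O(1/\epsilon)$ at every time and on every input. Second, we prove the matching lower bound $1/(6\epsilon+12)$. As the offline error is $O(e^{-\epsilon/5})$, irrevocability has an exponential cost in $\epsilon$ and no cost that grows with the length of the list. Third, we show that every positive budget, however small, sustains a Kendall correlation bounded away from zero.

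The construction borrows several ideas. Halving sorted buffers comes from quantile sketches (Munro and Paterson, 1980; Karnin et al., 2016). Bounding the number of queries by the variance they remove is familiar from correlation rounding (Barak et al., 2011). The number of comparisons per element is the fragile complexity of Afshani et al. (2019), and dropping records whose budget is spent is standard in individual privacy accounting (Feldman and Zrnic, 2021). The main new step is Lemma 3, which turns approximate pairwise beliefs into an irrevocable ranking by means of martingales that never cross.

Section 2 gives the background. Section 3 defines online mechanisms and states the main results, and Section 4 presents the construction. Section 5 is a summary. The proofs are in the Supplementary Materials.

### 1.1 Notation

Items are numbered $1,2,\ldots$ in order of arrival, and $[n]=\{1,\ldots,n\}$. The set of rankings of $[n]$ is $\Upsilon(n)$. The rank of item $j$ in $\phi$ is $\phi(j)$, and $\phi|_t$ is the ranking that $\phi$ induces on $[t]$. We write $x_+=\max(x,0)$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

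## 2 Preliminaries

### 2.1 Ranking Differential Privacy

Two rankings are *neighbors* if they agree after one item is deleted.

**Definition 1** (Xu et al., 2023). A randomized map $\mathcal M:\Upsilon(n)\to\Upsilon(n)$ satisfies *$\epsilon$-ranking DP* if $\mathbb P(\mathcal M(\phi)=\sigma)\le e^\epsilon\,\mathbb P(\mathcal M(\phi')=\sigma)$ for all neighbors $\phi,\phi'$ and all $\sigma$.

### 2.2 Kendall Error and the Mallows Model

The Kendall error $d(\phi,\sigma)$ is the fraction of the $\binom n2$ pairs that $\phi$ and $\sigma$ order differently. Put $q=e^{\epsilon/(n-1)}$. By Theorem 1(3) of Xu et al. (2023), stage $t$ of their algorithm creates $(q-1)^{-1}-t(q^t-1)^{-1}$ discordant pairs in expectation. Its expected error is therefore at most $2/\epsilon$, and it tends to $2/\epsilon-O(\epsilon^{-2})$ as $n\to\infty$.

We call $Y_1,\ldots,Y_n\in[0,1]$ *scores* for $\sigma$ if they are nondecreasing along $\sigma$. Sorted matching minimizes the $\ell_1$ distance, so $\sum_j|Y_j-\sigma(j)/n|\le\sum_j|Y_j-\phi(j)/n|$. The number of discordant pairs is at most $\sum_j|\phi(j)-\sigma(j)|$ (Diaconis and Graham, 1977). Hence, for $n\ge2$,
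$$
n\,d(\phi,\sigma)\le 8\sum_{j=1}^n|Y_j-\phi(j)/n|. \tag{1}
$$

## 3 Online Ranking Differential Privacy

**Definition 2.** An *online mechanism* is a sequence of randomized maps $\mathcal M_n:\Upsilon(n)\to\Upsilon(n)$ such that $\mathcal M_{n+1}(\phi)|_n$ has the law of $\mathcal M_n(\phi|_n)$ for every $\phi$. It satisfies $\epsilon$-ranking DP if every $\mathcal M_n$ does.

Equivalently, at step $t$ the mechanism sees $\phi|_t$ and inserts item $t$ into its published list. The list at step $n$ determines all earlier lists, so one budget $\epsilon$ protects the whole history. Define
$$
R_{\rm on}(\epsilon)=\inf_{\mathcal M}\ \sup_{n\ge2}\ \max_{\phi\in\Upsilon(n)}\mathbb E\,d(\phi,\mathcal M_n(\phi)),
$$
where the infimum is over online mechanisms satisfying $\epsilon$-ranking DP. Define $R_{\rm off}(\epsilon)$ in the same way, with no relation required between the maps $\mathcal M_n$.

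### 3.1 The Optimal Error

**Theorem 1.** *For every $\epsilon>0$,*
$$
\frac1{6\epsilon+12}\le R_{\rm on}(\epsilon)\le\frac C\epsilon .
$$

Theorem 1 determines the online error up to a constant factor for $\epsilon\ge1$. The upper bound holds for one mechanism at all times. The lower bound holds even if the final length is announced in advance. For small $\epsilon$ the upper bound is vacuous, and the question becomes whether a mechanism can stay ahead of a uniformly random list, whose error is $1/2$.

**Theorem 2.** *There is an absolute constant $c>0$ such that $R_{\rm on}(\epsilon)\le 1/2-c\epsilon^2$ for $0<\epsilon\le1$.*

### 3.2 Comparison to Offline Release

The following elementary bound uses the exponential mechanism (McSherry and Talwar, 2007) on random groups of items.

**Lemma 1.** *For every $\epsilon>0$, $R_{\rm off}(\epsilon)\le Ce^{-\epsilon/5}$.*

A small error $\eta$ thus requires a budget of only $O(\log(1/\eta))$ offline, but $\Theta(1/\eta)$ online. The rate of the Mallows mechanism is far from optimal when the complete ranking is known, and it is the optimal rate when the ranking grows.

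## 4 Privacy-Preserving Insertion

This section builds the mechanism for the upper bound in Theorem 1. We first reduce to a known prior on the length and the ranking.

**Lemma 2.** *Suppose that for every $m$ and every distribution with full support on $\{(n,\phi):2\le n\le m,\ \phi\in\Upsilon(n)\}$ there is an $\epsilon$-ranking DP online mechanism, defined up to step $m$, whose output at step $n$ has scores satisfying*
$$
\mathbb E\sum_{j\le n}|Y_j-\phi(j)/n|\le\eta\,\mathbb En .
$$
*Then some $\epsilon$-ranking DP online mechanism has expected error at most $8\eta$ for all $n$ and $\phi$.*

The scores in Lemma 2 are never published, and they may depend on the future. Only their order must be decided online.

### 4.1 From Pairwise Beliefs to an Online Ranking

Fix a finite probability space with a filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. Two random variables $U,V$ are *$\beta$-settled* at step $t$ if
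$$
\min\{\mathbb E_t(U-V)_+,\ \mathbb E_t(V-U)_+\}\le\beta .
$$
Equivalently, $\mathbb E_t|U-V|\le|\mathbb E_t(U-V)|+2\beta$.

Let $N$ be a random integer with $\{N\ge t\}\in\mathcal F_t$. *Children* $c=1,\ldots,N$ arrive one per step and have random values $X_c\in[0,1]$. They are divided into consecutive *windows* of length $L$. A window *closes* when the first child of the next window arrives. At that step some *parents* are born, with random values $Z_i\in[0,1]$, and each child $c$ of the closed window may be assigned one of them, $\pi(c)$. Children and parents may be permanently *retired*, and are *live* until then. Births, assignments and retirements are adapted to $(\mathcal F_t)$.

**Assumption 1.** The parents born by step $t$ carry an $\mathcal F_t$-measurable linear order, extending the previous one, along which $Z_i$ is nondecreasing.

**Assumption 2.** At every step $t\le N$, the value of each live child of the current window is $\beta$-settled with the value of every other such child and of every live parent.

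Put $\lambda_c=1$ if $c$ is retired while its window is current. Put $\lambda_c=1$ also if its window closes and $c$ has no parent or has a parent that is ever retired. In the remaining cases, put $\lambda_c=|X_c-Z_{\pi(c)}|$ if the window closes and $\lambda_c=0$ if it does not.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $L\ge\beta^{-1/2}\ge2$ be a power of two. The children can be ranked online, using at step $t$ only $\mathcal F_t$ and independent coins, so that the final ranking has scores satisfying*
$$
\mathbb E\sum_c|Y_c-X_c|\le C\sqrt\beta\,(\log L)^2\,\mathbb EN+3\,\mathbb E\sum_c\lambda_c .
$$

Lemma 3 transfers an online ranking from the parents to the children, although each child is placed before its parent exists. The loss per child does not depend on the number of windows.

### 4.2 Ranking Distributions

We apply Lemma 3 recursively, with parents that summarize quantiles of a window. For this purpose we rank distributions instead of single items.

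Let $(N,\nu_1,\ldots,\nu_N)$ be random, with a known and finitely supported law. Each $\nu_c$ is a finitely supported distribution on $[0,1]$, with mean $X_c$ and *width* $w(\nu_c)=\int|x-X_c|\,d\nu_c(x)$. A procedure learns only the arrivals and the answers to its probes. A *probe* draws a secret list of indices that have already arrived, from a law chosen by the procedure. It takes an independent sample from $\nu_c$ for each entry $c$ and computes a sign from the relative order of the samples. It reports this sign, flipped with probability $1/4$ (Warner, 1965). Its *load* on $c$ is the expected number of occurrences of $c$ in the list.

**Lemma 4.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$ be a power of $1/2$, let $\bar N\ge\mathbb EN$, and suppose $\mathbb E\sum_cw(\nu_c)\le\gamma^2\bar N$. Then a procedure with finitely many possible runs ranks the distributions online, with scores satisfying*
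$$
\mathbb E\sum_c|Y_c-X_c|\le\gamma^{1/3}\bar N .
$$
*On every run, the total load on each index is at most $\gamma^{-28}$.*

Lemma 4 removes the dependence on the horizon, at a polynomial cost in accuracy. To reach the rate $1/\epsilon$, we apply it to large groups of items, which share the load. Individual items are handled by the following data structure.

**Lemma 5.** *Let $b=\lceil\log_2(M+1)\rceil$, and let $D\ge\max(b^2,8)$ be an integer. There is a deterministic comparison-based list of at most $M$ elements that supports insertion, removal and emptying, and that may evict elements. It has the following properties, whatever answers the comparisons receive.*

1. *An inserted element takes part in at most $3D$ comparisons.*
2. *After $I$ insertions and $J$ individual removals, at most $4I/D+J$ elements have been evicted.*
3. *If all answers since the last emptying were correct, the list is sorted.*

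### 4.3 The Algorithm

Fix a prior as in Lemma 2 and put $X_j=\phi(j)/n$. For a large power of two $D$, set
$$
K=D^3,\quad \gamma=D^{-12},\quad r=\gamma^{-28},\quad k=2\gamma^{-2},\quad L=kr,\quad \rho=2^{-D}.
$$
The items are the children. Each item is secretly and independently *faulty* with probability $\rho$. We keep two lists $A$ and $B$ from Lemma 5, with $M=L+2K$. A list comparison is answered by a fresh fair coin if it involves a faulty item, and correctly otherwise.

When a window closes, list $A$ is cut into *chunks* of $r$ consecutive items, with fewer than $r$ left over. Each chunk $i$ becomes the parent of its items. Let $\nu_i$ be the uniform distribution on their values. The distributions $\nu_i$ are fed to the procedure of Lemma 4, with $\bar N=\mathbb En/r$; the hypothesis of that lemma is checked in the proof of Theorem 3. Its probes are carried out by sampling items from chunks and comparing them in the true ranking. The procedure supplies the order of the parents, and its scores are their values $Z_i$. Put
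$$
u_i=\max_{c\text{ in chunk }i}|X_c-Z_i| .
$$

None of these objects depends on list $B$. The purpose of $B$ is to compare new items with a small set of parents, called the *net*. Below, posteriors are conditional on the arrivals, the answers to list comparisons and the order of the parents so far.

**Algorithm 1** (step $t$).

1. If a window closes, create and order its parents, and empty both lists.
2. Insert item $t$ into $A$ and $B$.
3. Repeat the following until nothing changes.
   - (a) Retire every parent for which the posterior mean of $u_i$ exceeds $1/K$.
   - (b) Rebuild the net if, since it was last built, a window has closed, a net parent has been retired, or the posterior mean of $Z_i$ for a net parent has moved by more than $1/K$. To rebuild, remove all representatives from $B$ and divide $[0,1]$ into $K$ equal cells. For each cell, take the first and last live parents whose posterior means lie in it.
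   - (c) If some net parent has no representative in $B$, insert as its representative an item of its chunk that has not yet served as one. If none is left, retire that parent.
4. Retire the current children that have been evicted from $B$. If the posterior probability that a faulty item has entered $B$ during this window exceeds $1/K$, retire all current children.
5. Insert item $t$ into the published ranking as in Lemma 3.

The net is initially empty. The loop in step 3 ends because representatives and parents are finite in number.

**Theorem 3.** *For all sufficiently large powers of two $D$, and every prior as in Lemma 2, Algorithm 1 is an online mechanism satisfying $8D$-ranking DP. Its output has scores with $\mathbb E\sum_{j\le n}|Y_j-X_j|\le C\,\mathbb En/D$.*

## 5 Summary

A synthetic ranking can be extended indefinitely under one privacy budget, and the optimal Kendall error is of order $1/\epsilon$ for $\epsilon\ge1$. The upper bound is an existence result: it uses the minimax theorem and exact posteriors, and its constant is large. Finding an efficient mechanism remains open. Accuracy is proved for rankings fixed in advance, and we do not treat items chosen in response to the published list. For small $\epsilon$, we do not know whether the correlation $c\epsilon^2$ in Theorem 2 can be raised to $c\epsilon$.

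# Supplementary Materials

We use two standard facts. Each is applied to an object from its birth onward and then summed over objects.

**(F1)** Along any increasing sequence of stopping times, the squared increments of a $[0,1]$-valued martingale have expected sum at most $1/4$.

**(F2)** If $u\ge0$, its posterior mean ever exceeds $\theta$ with probability at most $\mathbb Eu/\theta$.

**Proof of Lemma 1:** We may assume that $\epsilon$ is large. Let $g=\lfloor e^{2\epsilon/5}\rfloor$. Partition the items at random into groups with sizes in $[g,2g)$, using a single group if $n<2g$. For each group, release a ranking with probability proportional to $e^{-\epsilon U}$, where $U$ is the least number of single-item moves that produce it from the true ranking of the group.

The normalizing constant does not depend on the input. Moving one item changes $U$ by at most one, in one group, so the release satisfies $\epsilon$-ranking DP.

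At most $(2g)^{2s}$ rankings have $U=s$. A given group is therefore released incorrectly with probability at most $\sum_{s\ge1}(4g^2e^{-\epsilon})^s\le Ce^{-\epsilon/5}$. This settles the case of a single group. Otherwise, let $Y_j$ be the released rank of $j$ divided by the size of its group, and sort by $Y_j$. The variance bound for sampling without replacement gives $\mathbb E|Y_j-\phi(j)/n|\le C(g^{-1/2}+e^{-\epsilon/5})$. Now apply (1). ∎

**Proof of Lemma 2:** The private online mechanisms up to step $m$ form a compact polytope, on which the expected error for each $(n,\phi)$ is linear. Let $Q$ be a distribution of $(n,\phi)$ with full support, and apply the hypothesis to the distribution proportional to $Q(n,\phi)/n$. Writing $\mathbb E$ for expectation under the latter, (1) gives
$$
\mathbb E_Q\,d=\mathbb E(nd)/\mathbb En\le8\eta .
$$
By continuity, the optimal Bayes error is at most $8\eta$ for every $Q$. The minimax theorem gives one mechanism with error at most $8\eta$ for all $n\le m$ and all $\phi$. Let $m\to\infty$ along a diagonal subsequence on which every $\mathcal M_n$ converges. Definition 2, privacy and the error bound all pass to the limit. ∎

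**Proof of Lemma 3:** Enlarge $\mathcal F_t$ so that it reveals everything on $\{N<t\}$, and include the coins from the start. This changes no posterior of the original variables at steps $t\le N$.

*Step 1: an order from martingales.* We shall create *markers* $a$, each with a random position $V_a\in[0,1]$. A marker is active from its creation until it is deactivated. The active markers always form a known list along which $V_a$ is nondecreasing. Two permanent sentinels have positions $0$ and $1$.

Consider the markers active at the end of step $t$. Let $g_t:[0,1]\to[0,1]$ be the piecewise linear map that sends $\mathbb E_tV_a$ to $\mathbb E_{t+1}V_a$ for each of them. Two ordered variables with equal conditional means are conditionally equal, so $g_t$ is well defined. It is nondecreasing. The interpolation weights are $\mathcal F_t$-measurable, so $\mathbb E_tg_t(y)=y$ for every $y$.

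A marker created at step $t$ starts from $y_t(a)=\mathbb E_tV_a$. From then on, whether or not it is active, it follows $y_{s+1}(a)=g_s(y_s(a))$. These trajectories are martingales that never cross. Also, $y_t(a)=\mathbb E_tV_a$ whenever $a$ is active at some moment of step $t$.

Put $Y_a=y_{N+1}(a)$. A marker that is never deactivated has $Y_a=V_a$. If $a$ and $b$ are each active at some moment of step $t$, the difference of their trajectories keeps its sign from then on. Hence
$$
\mathbb E_t|Y_a-Y_b|=|\mathbb E_t(V_a-V_b)|. \tag{2}
$$

Every child receives a marker on arrival. We insert child $t$ into the published ranking so that the values $y_t$ of these first markers remain nondecreasing. Their terminal values are then scores for the final ranking.

*Step 2: the markers.* Every marker also has a *target* $T_a$. A parent has one marker, with $V_a=T_a=Z_i$. The sentinels also have $V_a=T_a$. All other markers are *copies* of children. A copy of $c$ has target $X_c$, a level $\ell(a)$, and weight $w_a=2^{\ell(a)}$.

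To insert a copy $a$ at step $t$, choose consecutive active markers $a^-,a^+$ with $\mathbb E_tT_{a^-}\le\mathbb E_tT_a\le\mathbb E_tT_{a^+}$. They exist because of the sentinels. Put $a$ between them, and let $V_a$ be the point of $[V_{a^-},V_{a^+}]$ nearest to $T_a$.

Let $q$ be the power of two in $[\beta^{-1/2},2\beta^{-1/2})$, and write $L=q2^h$. At step $t$ do the following.

1. If a window closes, deactivate its copies, and then activate the new parents in the order given by Assumption 1.
2. Deactivate the markers of retired children and parents.
3. Insert a level-0 copy of child $t$. If this child is already retired, give it instead an inactive marker at position $0$.
4. For $\ell=0,\ldots,h-1$ in turn, if $q2^{\ell+1}$ divides $t$, *halve* level $\ell$ as follows. Deactivate all its copies, of which there are at most $2q$. Sort them by $\mathbb E_tT_a$ and pair consecutive ones, discarding one if their number is odd. From each pair choose a child by a fair coin, and insert a copy of it at level $\ell+1$.

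The copies ever created at one level have total weight at most $N$. When a window closes, all its active copies have level $h$.

*Step 3: insertion errors.* Let $\delta_a=|V_a-T_a|$, which is zero for parents and sentinels. For a copy, put
$$
\xi_a=(T_{a^-}-T_a)_++(T_a-T_{a^+})_+ .
$$
Assumption 2 and the choice of $a^\pm$ give $\mathbb E_t\xi_a\le2\beta$ at the step of insertion. By construction, $\delta_a\le\xi_a+\max(\delta_{a^-},\delta_{a^+})$.

For a copy $b$, let $B(b)$ be the aligned block of $q2^{\ell(b)+1}$ children that contains its child, or the window if $\ell(b)=h$. Write $a\to b$ if $\ell(a)\le\ell(b)$ and the child of $a$ lies in $B(b)$. This relation is reflexive and transitive.

If a copy $b$ is active when $a$ is inserted, then $a\to b$. Indeed, all levels below $\ell(a)$ have just been emptied, and $B(b)$ still contains the current step. Induction on the order of insertion now gives $\delta_a\le\sum_{b:\,a\to b}\xi_b$. For fixed $b$, the copies with $a\to b$ have total weight at most $2q(h+1)w_b$. Therefore
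$$
\mathbb E\sum_aw_a\delta_a\le 4q(h+1)^2\beta\,\mathbb EN . \tag{3}
$$

*Step 4: final errors.* Let $\eta_a=|Y_a-T_a|$. The *successor* of a paired copy is the new copy made from its pair. The successor of a copy deactivated at a closing is the marker of its child's parent, if there is one. If $a$ acquires the successor $b$ at step $t$, then (2) and the triangle inequality give
$$
\mathbb E_t\eta_a\le\mathbb E_t\big(\eta_b+\delta_a+\delta_b+2|T_a-T_b|\big). \tag{4}
$$
A copy that remains active to the end has $\eta_a=\delta_a$. For any other copy without a successor, use $\eta_a\le1$. A parent has $\eta_b=0$ unless it is retired.

Multiply (4) by $w_a$ and sum from level $0$ upward. The weight of a new copy is the sum of the weights of its two predecessors, so the $\eta$ terms of copies telescope. The $\delta$ terms contribute at most twice (3).

In one halving, the terms $\mathbb E_t|T_a-T_b|$ sum to at most $1+2q\beta$, because the pairs are settled and consecutive in posterior mean. At most one copy is discarded. Level $\ell$ is halved at most $N/(q2^{\ell+1})$ times, so all halvings together contribute at most $Ch(q^{-1}+\beta)\,\mathbb EN$.

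The remaining terms come from retirements and closings. They total at most $3\,\mathbb E\sum_cW_c\lambda_c$, where $W_c$ starts at $1$, doubles when $c$ wins a coin toss, and becomes $0$ when $c$ loses one or is discarded. Given everything except the coins, $\lambda_c$ is fixed and $W_c$ is the last value of a nonnegative supermartingale. Thus $\mathbb E\sum_cW_c\lambda_c\le\mathbb E\sum_c\lambda_c$. The choice of $q$ completes the proof. ∎

**Proof of Lemma 4:** We use induction on the largest possible value of $N$, for all admissible $\gamma$ simultaneously. The case $N=0$ is trivial. In this proof put $k=\gamma^{-24}$, $r=\gamma^{-192}$ and $L=kr$. The given distributions are the children, with values $X_c$.

*Step 1: parents.* For a closed window, let $\mu$ be the average of its $L$ distributions. Its parents are $\mu_1,\ldots,\mu_k$, where $\mu_a$ is the law of the $a$th smallest of $k$ independent samples from $\mu$. Let $G,G'$ be the empirical distribution functions of two independent sets of $k$ such samples. Jensen's inequality gives
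$$
\sum_{a=1}^kw(\mu_a)\le k\,\mathbb E\int_0^1|G-G'|\le\sqrt k=k\gamma^{12}.
$$
There are at most $N/r$ parents in all. The induction hypothesis therefore applies to the stream of parents, with $\gamma^6$ and $\bar N/r$ in place of $\gamma$ and $\bar N$. Run that procedure on its own, giving it no information from Step 2. It orders the parents online, with load at most $\gamma^{-168}$ on each. Its scores $Z_i$ satisfy
$$
r\,\mathbb E\sum_i|Z_i-\bar\mu_i|\le\gamma^2\bar N, \tag{5}
$$
where $\bar\mu_i$ is the mean of $\mu_i$. We take $Z_i$ as the value of parent $i$, so Assumption 1 holds.

A sample from a parent is produced from samples of $k$ independently and uniformly chosen children of its window. A probe involving parents is therefore a probe of children. Each unit of load on a parent puts load $k/L=1/r$ on each child of its window.

*Step 2: settling pairs.* For a child or parent $i$, let $T_i$ be its value and $\zeta_i$ a fresh sample from its distribution. Let $u_i$ be the mean of $|\zeta_i-T_i|$ over this sample alone. Give children weight $1$ and parents weight $r$. By the bounds on the widths and (5), the weighted sum of the $u_i$ has expectation at most $3\gamma^2\bar N$.

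At each step, after ordering any new parents, repeat the following.

- Retire every object for which the posterior mean of $u_i$ exceeds $\gamma$.
- Retire every object whose number of probes in Step 2 has reached $\gamma^{-3}$ times its weight.
- If two live objects $i,j$, from any windows, are not $3\gamma$-settled, probe $S=\operatorname{sgn}(\zeta_i-\zeta_j)$, with $\operatorname{sgn}0=1$. Otherwise stop.

Posteriors here are conditional on the arrivals, the order of the parents and these answers. Let $\mathcal F_t$ be this information when the loop at step $t$ stops. Then Assumption 2 holds with $\beta=3\gamma$. The total load on a child is at most
$$
\gamma^{-3}+\frac kr\,(r\gamma^{-3}+\gamma^{-168})\le\gamma^{-28}.
$$

To count the probes, put $\Delta=T_i-T_j$. Pointwise,
$$
S\Delta\ge|\Delta|-2|\zeta_i-T_i|-2|\zeta_j-T_j| .
$$
Under the posterior just before the probe, it follows that
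$$
\operatorname{Cov}(S,\Delta)\ge\mathbb E|\Delta|-4\gamma-|\mathbb E\Delta|>2\gamma .
$$
The reported sign therefore has covariance greater than $\gamma$ with $\Delta$. By the Cauchy–Schwarz inequality, the expected squared change in the posterior mean of $\Delta$ exceeds $\gamma^2$. The expected squared changes for $T_i$ and $T_j$ thus sum to at least $\gamma^2/2$.

There are at most $2\bar N$ objects in expectation, so (F1) bounds the expected number of these probes by $\gamma^{-2}\bar N$. The expected weight retired for too many probes is then at most $2\gamma\bar N$. By (F2), the expected weight retired for a large $u_i$ is at most $3\gamma\bar N$. The total is at most $5\gamma\bar N$.

*Step 3: assignment.* When a window closes at step $t$, list its children as $c_1,\ldots,c_L$ in increasing order of $\mathbb E_tX_c$. Assign $c_j$ to parent number $\lceil j/r\rceil$ of that window. Let $X_{(1)}\le\cdots\le X_{(L)}$ be the sorted values, and put
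$$
H=\sum_{j<j'}(X_{c_j}-X_{c_{j'}})_+ .
$$
If $z$ children of the window are retired at this time, then $\mathbb E_tH\le3\gamma L^2+Lz$.

Suppose the sequences $\mathbf 1\{X_{c_j}>x\}$ and $\mathbf 1\{X_{(j)}>x\}$ differ in $2s(x)$ places. Then the first has $s(x)$ ones that precede $s(x)$ zeros, so $\int_0^1s(x)^2dx\le H$. Hence
$$
\mathbb E_t\sum_j|X_{c_j}-X_{(j)}|\le2\sqrt{\mathbb E_tH}\le5\sqrt\gamma\,L+z/\sqrt\gamma .
$$
Summed over windows, this has expectation at most $10\sqrt\gamma\,\bar N$.

The distribution $\mu$ is the average of the $\nu_c$ and also the average of the $\mu_a$. Apply the triangle inequality for the Wasserstein-1 distance, through $\mu$, to the empirical laws of the two families of means. Since $\bar\mu_a$ is nondecreasing in $a$, we obtain
$$
\sum_j|X_{(j)}-\bar\mu_{\lceil j/r\rceil}|\le\sum_cw(\nu_c)+r\sum_aw(\mu_a),
$$
with sums taken over the window.

Together with (5) and the bound on retirements, these estimates give $\mathbb E\sum_c\lambda_c\le C\sqrt\gamma\,\bar N$. Lemma 3 now gives error at most $C\sqrt\gamma\log^2(1/\gamma)\bar N$. This is at most $\gamma^{1/3}\bar N$ when $\gamma_0$ is small enough. ∎

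**Proof of Lemma 5:** Call an element *fresh* until it has served as a pivot in $D$ insertions, and *worn* afterward. Evict it once it has served in $D$ further insertions. Update these states at the end of each insertion.

To insert an element, first do a binary search among the fresh elements. This identifies a possibly empty run of consecutive worn elements. Compare the new element with the two ends of the run. Only if it lies between them, do a binary search in the interior of the run.

An insertion uses at most $2b+2\le D$ comparisons and uses each pivot at most once. This gives property 1, and property 3 is clear.

At most $bI/D$ elements become worn. Consider the number of adjacent pairs of worn elements. It rises by at most two when an element becomes worn, and by at most one on a removal. It does not rise on an insertion, an eviction or an emptying. It falls by one after every interior search, because the new element is fresh.

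Thus there are at most $2bI/D+J$ interior searches. Worn elements serve as pivots at most $2I+b(2bI/D+J)\le4I+bJ$ times. Each eviction requires $D$ such uses, which gives property 2. ∎

**Proof of Theorem 3:** Since $\log M=O(\log D)$, Lemma 5 applies for large $D$. The law of the answers up to step $t$ depends only on $\phi|_t$. The prior has full support, so all posteriors are defined on every run. Hence Algorithm 1 is an online mechanism.

*Privacy.* Let $\phi,\phi'$ differ by moving item $j$. Fix a transcript, consisting of all answers and of the coins used in the applications of Lemma 3. It determines the comparisons asked, the chunks, the probes and the output. Its probability is a product of a factor for the coins, a factor for the list answers and a factor for the probe answers.

Item $j$ is inserted at most three times: into $A$, into $B$ as a child, and into $B$ as a representative. It therefore takes part in at most $9D$ list comparisons. Condition on which other items are faulty. Comparisons that do not involve $j$ contribute the same factor under $\phi$ and $\phi'$. Those involving $j$, averaged over whether $j$ is faulty, contribute a factor in $[\rho2^{-9D},1]$. So the likelihood ratio for the list answers is at most $2^{10D}$.

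A probe with load $\ell$ on the chunk of $j$ samples $j$ with probability at most $\ell/r$. Each of its answers has probability at least $1/4$, and this probability changes by at most $\ell/(2r)$. The loads sum to at most $\gamma^{-28}=r$, so the likelihood ratio for all probes is at most $e^2$. Finally, $2^{10D}e^2\le e^{8D}$.

*The parents.* In a window without faulty items, list $A$ is sorted, so the ranges of the values in its chunks have total length at most $1$. In any window the total is at most $k$. The expected total over all windows is therefore at most
$$
\mathbb En/L+k\rho\,\mathbb En=(k^{-1}+\rho L)\bar N\le\gamma^2\bar N
$$
for large $D$. There are at most $n/r$ parents, so Lemma 4 applies and Assumption 1 holds. Moreover,
$$
r\,\mathbb E\sum_iu_i\le2\gamma^{1/3}\,\mathbb En=2D^{-4}\,\mathbb En. \tag{6}
$$

*Settled pairs.* Let $\mathcal F_t$ be the information defining the posterior after step 4 of the algorithm. We verify Assumption 2 with $\beta=5/K$. If any current child is live, then $B$ is correctly sorted outside an event of posterior probability at most $1/K$. All live current children are in $B$, so any two of them are $1/K$-settled.

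Fix such a child $c$. Add sentinels at the two ends of the net, with values $0$ and $1$, with $u=0$, and with imaginary representatives at the two ends of $B$. Every net parent has a representative. Hence there are consecutive members $i^-,i^+$ of the net whose representatives come before and after $c$, respectively. When $B$ is sorted,
$$
Z_{i^-}-u_{i^-}\le X_c\le Z_{i^+}+u_{i^+}.
$$
A parent $i$ at or before $i^-$ therefore satisfies $\mathbb E_t(Z_i-X_c)_+\le2/K$. The symmetric bound holds at or after $i^+$.

Suppose a live parent $i$ lies strictly between $i^-$ and $i^+$. Posterior means are monotone along the order of the parents, so $i^-$ and $i^+$ were the first and last parents of its cell when the net was built. Each of their means has since moved by at most $1/K$. Thus $\mathbb E_t(Z_{i^+}-Z_{i^-})\le3/K$, which gives $\mathbb E_t(Z_i-X_c)_+\le5/K$.

*Representatives.* Let $H$ be the number of rebuilds. At most $n/L$ are caused by closings, and at most $n/r$ by retirements. By (F1), the expected number caused by a moving posterior mean is at most $K^2\bar N/4$. Hence $\mathbb EH\le K^2\,\mathbb En/r$.

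Let $U$ be the number of insertions of representatives, and $V$ the number of evictions from $B$. A net has at most $2K$ members, so Lemma 5 gives
$$
U\le2KH+V,\qquad V\le4(n+U)/D+2KH .
$$
Since $K^3/r\le1/D$, it follows that $\mathbb EU+\mathbb EV\le C\,\mathbb En/D$.

*Losses.* We can now bound each contribution to $\mathbb E\sum_c\lambda_c$.

- Children of closed windows without a parent were evicted from $A$ or left over. They number at most $4n/D+n/k$.
- Children evicted from $B$ number at most $V$.
- A faulty item enters $B$ at most twice. By (F2), the other rule in step 4 retires at most $2\rho KL\,\mathbb En$ children in expectation.
- Parents that run out of representatives have at most $U$ children in total.
- By (F2) and (6), parents retired in step 3(a) have at most $2KD^{-4}\,\mathbb En=2\,\mathbb En/D$ children in expectation.
- The terms $|X_c-Z_{\pi(c)}|$ are bounded by (6).

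Thus $\mathbb E\sum_c\lambda_c\le C\,\mathbb En/D$. Also $\sqrt\beta(\log L)^2\le CD^{-3/2}(\log D)^2\le C/D$. Lemma 3 completes the proof. ∎

**Proof of Theorem 1:** For the upper bound, take the largest power of two $D\le\epsilon/8$ and combine Theorem 3 with Lemma 2. For bounded $\epsilon$, the claim holds after increasing $C$.

For the lower bound we adapt the bisection sequence used in online learning of thresholds (Littlestone, 1988). Let $D=\lceil1+\epsilon/\log2\rceil$, so that $e^\epsilon2^{-D}\le1/2$. Build a random ranking in $s$ rounds of $D+1$ items, keeping track of one marked gap. In each round:

1. The first item $h$ goes into the marked gap.
2. Each of the next $D$ items, the *followers*, goes immediately before or immediately after $h$, according to a fair coin.
3. A further fair coin selects one of the two gaps adjacent to $h$ as the new marked gap.

Fix a round. Let $G$ be the event that all its followers are published on the sides of $h$ given by their coins. This event is determined at the end of the round.

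Consider the neighboring input in which $h$ is moved to the last position. In that input, each follower occupies the gap vacated by $h$, which is determined by the earlier coins. The input up to the arrival of a follower therefore does not depend on that follower's coin. Its published side is fixed on arrival, so on the neighboring input $G$ has probability exactly $2^{-D}$, averaged over the coins. Applying privacy for each value of the coins gives $\mathbb P(G)\le e^\epsilon2^{-D}\le1/2$ on the original input.

If $G$ fails, let $j$ be the first misplaced follower. With conditional probability $1/2$, the new marked gap lies between $j$ and $h$, and then so does every item $u$ of the later rounds. For each such $u$, at least one of the pairs $(j,u)$ and $(h,u)$ is discordant, since otherwise transitivity would order $j$ and $h$ correctly.

Different rounds contribute different pairs. The expected number of discordant pairs is therefore at least $\frac14(D+1)\binom s2$. Dividing by $\binom{s(D+1)}2$ and letting $s\to\infty$ gives
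$$
R_{\rm on}(\epsilon)\ge\frac1{4(D+1)}\ge\frac1{6\epsilon+12}.\qquad∎
$$

**Proof of Theorem 2:** We mix three online mechanisms. Fix $n\ge2$ and $\phi$. For $j<u$, let $s_{ju}=\operatorname{sgn}(\phi(u)-\phi(j))$, and let $\tilde s_{ju}$ be the same sign for the output. Put
$$
\Gamma=n^{-2}\,\mathbb E\sum_{j<u}s_{ju}\tilde s_{ju}=\frac{n-1}{2n}\,(1-2\,\mathbb Ed).
$$
Let $S_u=\sum_{j<u}s_{ju}$ and $P=n^{-2}\sum_u|S_u|$. Let $n^2F$ be the number of pairs $(t,u)$ with $u>t+1$ and $\phi(u)$ between $\phi(t)$ and $\phi(t+1)$.

*Inward mechanism.* Form pairs $(t,t+1)$, with the parity of $t$ chosen at random once. Keep a marked gap in the published list. Put item $t$ in this gap, and put item $t+1$ next to it, on the correct side with probability $e^\epsilon/(1+e^\epsilon)$. Then mark the gap between them. If item $1$ is unpaired, mark a random side of it.

Each item affects one randomized response, so this mechanism satisfies $\epsilon$-ranking DP. Let $a=\tanh(\epsilon/2)$. A pair contributes $a$ to $n^2\Gamma$, and a further $2a$ for each later item truly between its members. Other later items contribute zero with this pair. Hence
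$$
\Gamma_1\ge a\big(F+1/(4n)\big).
$$

*Outward mechanism.* Fix $\delta\in(0,1)$. Let $S'_u=\sum_{\delta u\le j<u}s_{ju}$ and $b=\epsilon/(4+4\log(1/\delta))$. Put item $u$ last with probability $(1+bS_u'/u)/2$, and first otherwise.

Moving item $j$ changes $S'_j/j$ by at most $2$. It changes $S'_u/u$ by at most $2/u$ for $j<u\le j/\delta$, and leaves the other terms fixed. The functions $\log(1\pm x)$ are 2-Lipschitz on $|x|\le1/2$, so this mechanism satisfies $\epsilon$-ranking DP. Since $|S_u-S'_u|\le\delta u$, the Cauchy–Schwarz inequality gives
$$
\Gamma_2=\frac b{n^2}\sum_u\frac{S_uS'_u}u\ge b(P^2-\delta P)\ge b\delta(P-\delta).
$$

*Block mechanism.* By Theorem 1, there is an online mechanism $\mathcal M^0$ with error at most $1/8$ and an absolute budget $\epsilon_0$. Divide the items into consecutive blocks of length $T=\lceil e^{\epsilon_0}/\epsilon\rceil$. When a block other than the first begins, secretly choose a uniform item of the preceding block as its *delegate*, and feed the delegate to $\mathcal M^0$. Publish each block contiguously, in order of arrival, and order the blocks as $\mathcal M^0$ orders their delegates. The first block stays at one end.

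Privacy follows from the usual subsampling argument (Kasiviswanathan et al., 2011). Suppose item $j$ is moved, and condition on the delegates drawn from other blocks. The output law is $T^{-1}\sum_iQ_i$, where $Q_i$ is the law when $i$ is drawn from the block of $j$. Only $Q_j$ changes, and its replacement is at most $e^{\epsilon_0}Q_i$ for every $i$. The likelihood ratio is thus at most $1+e^{\epsilon_0}/T\le e^\epsilon$.

Let $j'$ be the delegate of the block of $j$. We count the items ranked between $j$ and $j'$. At most $(|S_j|+|S_{j'}|)/2+T$ of them arrive before $j'$, and fewer than $2T$ arrive between $j'$ and $j$. Each one arriving after $j$ is ranked between $t$ and $t+1$ for some $j'\le t<j$. Consequently,
$$
\mathbb E\sum_{j>T}|\phi(j)-\phi(j')|\le n^2P+2Tn^2F+4Tn .
$$

If two items are ordered differently from their delegates, their ranks differ by at most twice the larger of their two displacements. There are at most $4\sum_j|\phi(j)-\phi(j')|$ such pairs. At most $2Tn$ pairs lie within a block or meet the first block. Errors of $\mathcal M^0$ account for at most $\binom n2/8$ pairs in expectation. Hence, for an absolute constant $C_1\ge1$,
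$$
\Gamma_3\ge3/16-C_1(P+TF+T/n).
$$

*The mixture.* Take $\delta=1/(16C_1)$. The three bounds give
$$
\frac{4C_1T}a\,\Gamma_1+\frac{C_1}{b\delta}\,\Gamma_2+\Gamma_3\ge\frac18 .
$$
The three coefficients do not depend on $n$ or $\phi$, and their sum is $O(\epsilon^{-2})$. Choose one of the mechanisms at the start, with probabilities proportional to these coefficients. The mixture is online, satisfies $\epsilon$-ranking DP, and has $\Gamma\ge c\epsilon^2$. This implies $\mathbb Ed\le1/2-c\epsilon^2$. ∎
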